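# Open-loop clock synchronization in multi-hop WSNs: covering numbers determine the order of the optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between energy and accuracy in a sensor network given by an arbitrary finite connected undirected graph with one time server. The clients have identical noisy clocks, initially exact, and copy readings from Poisson messages of equal cost. The controls are the time-dependent intensities on the links, chosen without feedback. The cost is the energy plus the accumulated mean-square error of the worst client. We find its infimum, within universal constant factors, for all parameter values. The graph enters only through its radius about the server and the sum of its covering numbers. Either silence or periodic sweeps of a single spanning tree attain this order. With $N$ clients and unbounded intensities, constant controls lose a worst-case factor of exact order $\sqrt{N/\log N}$ in the long run. The main step is a lower bound for inhomogeneous percolation that is tight, up to a constant, on every graph.

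## 1. Model

L. Manita [1] posed energy-saving clock synchronization as an optimal control problem, using the stochastic model of A. Manita [2]. She solved it when the server reaches every client directly. For large power the solutions contain a singular arc, on which the message intensity is constant. Most sensor networks are multi-hop, however. One then wants to know how the cost depends on the topology, and whether constant intensities remain efficient.

For constant intensities, Yates [3] gave equations for the closely related version age of gossip on any graph. Tripathi, Talak and Modiano [4] optimized stationary randomized policies on fixed routes, and their bounds suggest that such policies can be far from optimal. The idea of synchronizing clocks by rapid waves underlies the protocol PulseSync [5]. We know of no earlier bound that covers all time-dependent intensities and is tight on every graph.

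Let $G=(V,E)$ be a finite connected undirected graph with distance $d$ and closed balls $B(x,r)$. Node $1$ is the server and nodes $2,\dots,N+1$ are the clients. The clock of node $j$ reads $x_j(t)$, and $x_j(0)=0$.

1) The server is exact: $x_1(t)=vt$.

2) Between messages, $dx_j=v\,dt+\sigma\,dW_j$, where the $W_j$ are independent standard Wiener processes.

3) A client $j$ receives the current reading of each neighbour $i$ at the times of a Poisson flow with deterministic intensity $u_{ij}(t)$. The flows are independent of each other and of the noise.

4) The receiver either copies the reading or ignores it. Trace the reading of clock $j$ at time $t$ back through the copies, until the server or time $0$ is reached. The elapsed time is its *age* $A_j(t)$. A reading younger than the receiver's own is always copied. Other readings are treated by any rule that depends only on the past of the flows.

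Item 4 covers both unconditional copying, as in [1, 2], and keeping the freshest value, as in [3]. Given the flows, $x_j(t)-x_1(t)$ is a sum of Wiener increments over disjoint intervals of total length $A_j(t)$. This gives the familiar relation between error and age (cf. [6]):
$$R_j(t):=\mathsf E\,(x_j(t)-x_1(t))^2=\sigma^2\,\mathsf E A_j(t). \tag{1}$$
For a star with $u_{1j}=u/N$ we get $\dot R=-(u/N)R+\sigma^2$. This is the equation of [1] after a change of the time unit.

## 2. Optimal control problem

Fix $\alpha,\beta,\sigma,T>0$ and $u_1\in(0,\infty]$. Over integrable controls, we consider the problem
$$J(u)=\alpha\max_j\int_0^T R_j(t)\,dt+\beta\int_0^T\sum_{i,j}u_{ij}(t)\,dt\ \to\ \inf, \tag{2}$$
$$u_{ij}(t)\ge0,\qquad \sum_i u_{ij}(t)\le u_1\quad\text{for each client } j. \tag{3}$$
We write $\bar J$ for (2) with the maximum replaced by the average over the clients. In the symmetric setting of [1] the two functionals coincide.

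For an integer $r\ge0$, let $\nu(r)$ be the least number of clients such that every node is within distance $r$ of one of them or of the server. Put
$$D=\max_j d(1,j),\qquad \Lambda=\sum_{r\ge0}\nu(r),\qquad \tau_*=\sqrt{\frac{\beta\Lambda}{\alpha\sigma^2}}+\frac D{u_1}.$$
Thus $\nu(0)=N$, and $\nu(r)=0$ exactly when $r\ge D$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such factors.

Our main result (Theorem 2) is
$$\inf J\asymp\alpha\sigma^2\,T\min(T,\tau_*).$$
For large $T$ and $u_1$, the cost per unit time is therefore of order $\sqrt{\alpha\beta\sigma^2\Lambda}$. A star has $\Lambda=N$, in agreement with the cost $2\sqrt{\alpha\beta\sigma^2N}$ of the singular arc in [1]. The same law holds for $\bar J$ when balls of equal radius have comparable sizes (Theorem 3). Theorem 4 treats constant controls and gives the sharp constant for long chains.

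The lower bound is the main difficulty. A control may use many weak redundant routes, and one message may help both nearby and distant clients. This leads to a percolation question: how much total intensity is needed to connect each vertex to the server with probability $1/2$? Theorem 1 shows that the answer has order $\Lambda$.

The classical argument with disjoint cutsets explains why a long strip needs logarithmic width to percolate; see [7, §3.1] for that threshold. It treats one length scale at a time, whereas we must show that the costs of different scales add up even when they involve the same edges. Related work bounds the number of cutsets in percolating graphs [8] and gives sufficient conditions for weighted percolation [9]. We use series and parallel estimates in the spirit of Moore and Shannon [10], random radii as in graph partitioning [11], and doubly exponential scales as in chaining [12].

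## 3. Covering numbers

Put
$$q_k=2^{10\cdot4^k},\qquad r_k=q_k^3\qquad(k\ge0),$$
so that $q_{k+1}=q_k^4$. A set of clients is *$s$-separated* if its points are at distance greater than $s$ from each other and from the server. A maximal such set has at least $\nu(s)$ points.

**Lemma 1.** *(a) If $0\le r\le s$, then $(s+1)\nu(s)\le8(r+1)\nu(r)$.*

*(b) For each integer $\kappa\ge1$, the ratio of $\Lambda$ to $N+\sum_k\nu(\kappa r_k)\,r_k\log r_k$ lies between positive constants depending only on $\kappa$.*

*Proof.* (a) For $r>s/4$, use that $\nu$ is nonincreasing. Let $r\le s/4$. From each point of a maximal $s$-separated set, take the first $\lfloor s/4\rfloor+1$ vertices of a geodesic to the server. A ball of radius $r$ meets at most one of these segments, in at most $2r+1$ vertices, and $B(1,r)$ meets none. Hence $(2r+1)\nu(r)\ge(s+1)\nu(s)/4$.

(b) Write $\Lambda=\sum_r L(r)/(r+1)$ with $L(r)=(r+1)\nu(r)$. Applying (a) on the ranges $\kappa r_k\le r<\kappa r_{k+1}$ gives
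$$\Lambda\le\kappa r_0N+24\sum_kL(\kappa r_k)\log r_k.$$
Applying it on the disjoint ranges $\sqrt{r_k}\le r<r_k$ gives $\Lambda\ge\frac1{32}\sum_kL(\kappa r_k)\log r_k$. Also $\Lambda\ge N$. ∎

Fix a maximal $4r_k$-separated set $X_k$ for every $k$. Then $\nu(4r_k)\le|X_k|\le\nu(2r_k)$, so
$$\Lambda\asymp N+\sum_k|X_k|\,r_k\log r_k. \tag{4}$$
Part (a), used with $s=D-1$ and with $r=0$, also gives
$$\max\left(N,\tfrac18D\log D\right)\le\Lambda\le8N(1+\log D). \tag{5}$$

## 4. Crossings and the cost of connection

Give each edge $e$ a *mass* $m_e\ge0$. Declare the edges open independently, with probabilities $1-e^{-m_e}$. Write $m(H)=\sum_{e\in H}m_e$ and $M=m(E)$. A client is *reliable* if an open path joins it to the server with probability at least $1/2$.

A *Lipschitz pair* $(H,f)$ consists of a set $H\subset E$ and a function $f:V\to\mathbb Z$ that changes by at most $1$ along each edge of $H$. A *$w$-window* is an interval $[iw,(i+1)w]$ with $i\in\mathbb Z$. A path *crosses* $I=[a,b]$ if it joins $\{f\le a\}$ to $\{f\ge b\}$. Define
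$$F(H,f,I)=-\log\mathsf P(\text{no open path in }H\text{ crosses }I),$$
$$\Phi_w(H,f)=w\sum_{I}F(H,f,I),$$
where the sum is over all $w$-windows.

An edge *lies over* $I$ if the mean of $f$ at its ends belongs to $(a,b)$. Every crossing contains a crossing all of whose edges lie over $I$. Hence crossings of windows with disjoint interiors are independent events.

**Lemma 2.** *(a) Split a window $I$ into $q$ equal windows. Let $F=F(H,f,I)$, and let $\bar F$ be the mean of the corresponding values $F_1,\dots,F_q$. Then $\bar F\ge F$. If $F\ge\log2$, then*
$$\bar F\ge F+\log(q/2).$$

*(b) $\Phi_w(H,f)\le M$ for every $w\ge1$.*

*Proof.* A crossing of $I$ crosses each part, so $F_i\ge F$. By independence and convexity,
$$1-e^{-F}\le\prod_i(1-e^{-F_i})\le\exp\left(-qe^{-\bar F}\right).$$
If $e^{-F}\le1/2$, this yields $qe^{-\bar F}\le2e^{-F}$, which proves (a).

By (a), $\Phi_w\le\Phi_1$. For a unit window, $F$ is the mass of the edges of $H$ lying over it. Thus $\Phi_1\le M$. ∎

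The next lemma is the central step. On passing to finer windows, we can change $f$ so that every ball around a reliable client adds a new contribution to $\Phi$, while almost all of the old value is kept.

**Lemma 3.** *Let $q\ge2^{10}$, $r=q^3$ and $r\le\rho<2r$ be integers. Let $(H,f)$ be a Lipschitz pair and $X$ a $4r$-separated set of reliable clients. Assume that $H$ contains every edge meeting one of the balls $B_x=B(x,\rho)$, $x\in X$. Let $\partial$ be the set of edges leaving these balls. Then there is a Lipschitz pair $(H\setminus\partial,f')$ with*
$$\Phi_q(H\setminus\partial,f')\ge\Big(1-\frac8q\Big)\Phi_{q^4}(H,f)-q^2m(\partial)+\frac16|X|\,r\log r.$$

*Proof.* The balls are disjoint and nonadjacent, and none contains the server. The oscillation of $f$ on each is at most $2\rho<4r$. Let $H_x$ be the set of edges inside $B_x$, and $H_0$ the set of edges of $H$ meeting no ball. Let $\Sigma_x$ be the sphere of radius $\rho$ about $x$.

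For a $q^2$-window $I=[a,b]$, a *passage* of $I$ through $B_x$ is an open path in $H_x$ from $\Sigma_x\cap\{f\le a\}$ to $\Sigma_x\cap\{f\ge b\}$. Put
$$\Theta_x(I)=-\log\mathsf P(\text{there is no passage of }I\text{ through }B_x).$$

**1.** Let $I^*$ be a $q^4$-window. Let $I=[a,b]\subset I^*$ be a $q^2$-window at distance at least $4r$ from both ends of $I^*$. Denote by $\partial_I$ the set of edges of $\partial$ lying over $I$. We claim that
$$F(H,f,I^*)\le F(H_0,f,I)+\sum_x\Theta_x(I)+m(\partial_I). \tag{6}$$
Suppose that $H_0$ has no open crossing of $I$, no ball has a passage of $I$, and all edges of $\partial_I$ are closed. These events are independent, so it suffices to show that they exclude an open crossing of $I^*$.

Take such a crossing, directed from low to high values of $f$. Removing its edges in $\partial$ cuts it into pieces, each lying outside all balls or inside one ball. Mark all vertices of the outside pieces and the end vertices of the inside pieces. Let $y$ be the last marked vertex with $f\le a$, and $z$ the first marked vertex after $y$ with $f\ge b$.

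An edge of $\partial$ between $y$ and $z$ would have both ends marked. It would lead from a value below $b$ to a value above $a$, so it would lie over $I$ and be closed. Hence $y$ and $z$ belong to one piece.

This piece cannot lie outside the balls, since it would contain a crossing of $I$ in $H_0$. So it lies in some $B_x$, and its ends are $y$ and $z$. All values of $f$ on $B_x$ belong to $(a-4r,b+4r)$, so $B_x$ contains neither end of the whole crossing. Thus $y,z\in\Sigma_x$, and the piece is a passage. This contradiction proves (6).

Each $I^*$ contains $q^2-8q$ eligible windows $I$. Summing (6) over $I$ and $I^*$ and multiplying by $q^2$, we obtain
$$\Big(1-\frac8q\Big)\Phi_{q^4}(H,f)\le\Phi_{q^2}(H_0,f)+q^2\sum_x\sum_I\Theta_x(I)+q^2m(\partial). \tag{7}$$

**2.** Fix $x\in X$. Call a $q^2$-window $I$ *heavy* if $\Theta_x(I)\ge\log2$. Let $I_1<\dots<I_s$ be the heavy windows, where possibly $s=0$. The windows with $\Theta_x(I)>0$ have total length less than $4r$. Therefore
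$$q^2\sum_I\Theta_x(I)\le q^2\sum_{l=1}^s\Theta_x(I_l)+4r\log2. \tag{8}$$

Let $h(t)$ be the length of $(-\infty,t]\cap(I_1\cup\dots\cup I_s)$. On $B_x$ define
$$f'(y)=\max\{h(f(y)),\ \rho-d(x,y)\}.$$
This function is integer-valued and changes by at most $1$ along the edges of $H_x$. On $\Sigma_x$ it equals $h\circ f$.

Put $I'_l=[(l-1)q^2,lq^2]$. For $l\le s$, a passage of $I_l$ has both ends on $\Sigma_x$, so it crosses $I'_l$ with respect to $f'$. Hence
$$F(H_x,f',I'_l)\ge\Theta_x(I_l)\ge\log2.$$
For $s<l\le q$, we have $f'\le(l-1)q^2$ on $\Sigma_x$ and $f'(x)\ge\rho\ge lq^2$. Since $x$ is reliable, an open path in $H_x$ joins it to $\Sigma_x$ with probability at least $1/2$. So again $F(H_x,f',I'_l)\ge\log2$.

Apply Lemma 2(a) to each of these $\max(s,q)$ windows, and then use (8):
$$\Phi_q(H_x,f')\ge q^2\sum_{l=1}^s\Theta_x(I_l)+r\log\frac q2\ge q^2\sum_I\Theta_x(I)+r\log\frac q{32}. \tag{9}$$
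Here $\log(q/32)\ge\frac12\log q=\frac16\log r$.

**3.** Put $f'=f$ outside the balls. The graph $H\setminus\partial$ is the vertex-disjoint union of $H_0$ and the $H_x$. By independence,
$$\Phi_q(H\setminus\partial,f')=\Phi_q(H_0,f)+\sum_x\Phi_q(H_x,f').$$
Lemma 2(a) gives $\Phi_q(H_0,f)\ge\Phi_{q^2}(H_0,f)$. It remains to combine (7) and (9). ∎

**Lemma 4.** *Let $S$ be a set of reliable clients, and let $Z_k\subset S$ be $4r_k$-separated for each $k$. Then*
$$16M\ge|S|+\sum_k|Z_k|\,r_k\log r_k.$$

*Proof.* The edges at a reliable client have total mass at least $\log2$. Hence $3M\ge|S|$.

Choose independent radii $\rho_k$, uniform on $\{r_k,\dots,2r_k-1\}$. Let $\partial_k$ be the set of edges leaving the balls $B(x,\rho_k)$, $x\in Z_k$. An edge belongs to $\partial_k$ only if $d(\cdot,Z_k)$ takes the values $\rho_k$ and $\rho_k+1$ at its ends. Thus $\mathsf E\,m(\partial_k)\le M/r_k$.

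Discard $x\in Z_k$ if $B(x,2r_k)$ meets an edge of $\partial_l$ for some $l>k$. This requires $|d(x,Z_l)-\rho_l|\le2r_k+1$ for that $l$, so it has probability at most
$$\sum_{l>k}\frac{4r_k+3}{r_l}<\frac12.$$
Let $Z'_k$ be the set of remaining points.

Choose $n$ such that $Z_k=\emptyset$ for all $k\ge n$, and start with the pair $(E,0)$. For $k=n-1,\dots,0$, apply Lemma 3 with $q=q_k$, $\rho=\rho_k$ and $X=Z'_k$. Its assumption on $H$ holds, because the edges removed earlier belong to $\bigcup_{l>k}\partial_l$. Since $\prod_k(1-8/q_k)\ge0.99$, Lemma 2(b) for the final pair gives
$$M\ge\frac{0.99}6\sum_k|Z'_k|\,r_k\log r_k-\sum_kq_k^2\,m(\partial_k).$$
Taking the expectation over the radii, we get
$$\Big(1+\sum_k\frac1{q_k}\Big)M\ge\frac{0.99}{12}\sum_k|Z_k|\,r_k\log r_k.$$
Hence $13M\ge\sum_k|Z_k|\,r_k\log r_k$. Add this to $3M\ge|S|$. ∎

## 5. Lower bounds for an arbitrary control

Let $U=\int_0^T\sum_{i,j}u_{ij}\,dt$ be the energy of a control satisfying (3).

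**Lemma 5.** *(a) Let $0<a\le T/16$, and let $S$ be a set of clients with $\int_0^TR_j\,dt\le\sigma^2aT$ for all $j\in S$. If the sets $Z_k\subset S$ are $4r_k$-separated, then*
$$U\ge\frac T{512\,a}\Big(|S|+\sum_k|Z_k|\,r_k\log r_k\Big).$$

*(b) For every client $j$,*
$$\int_0^TR_j\,dt\ge\frac{\sigma^2T}4\min\Big(T,\frac{d(1,j)}{6u_1}\Big).$$

*Proof.* (a) For $t\in[8a,T]$, call an edge open if it carries a message, in either direction, during $[t-8a,t]$. This is the model of Section 4. Its total mass $M(t)$ satisfies $\int_{8a}^TM(t)\,dt\le8aU$.

If $R_j(t)\le4\sigma^2a$, then (1) and Markov's inequality give $\mathsf P(A_j(t)<8a)\ge1/2$. So $j$ is reliable for this $t$. For $j\in S$, the times with $R_j(t)>4\sigma^2a$ have measure at most $T/4$. Hence $j$ is reliable on a subset of $[8a,T]$ of measure at least $T/4$.

For each $t$, apply Lemma 4 to the reliable points of $S$ and of the $Z_k$. Integration in $t$ gives (a).

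(b) We may assume $u_1<\infty$. Put $n=d(1,j)$ and $s=n/(6u_1)$. If $A_j(t)<\min(t,s)$, then a chain of $n$ successive messages ending at $j$ has occurred within the last $s$ time units. By (3), the expected number of such chains is at most
$$\frac{(u_1s)^n}{n!}\le\Big(\frac e6\Big)^n<\frac12.$$
Therefore $R_j(t)\ge\frac12\sigma^2\min(t,s)$. Now integrate in $t$. ∎

## 6. Periodic sweeps

**Lemma 6.** *There are a spanning tree of depth at most $9D$, rooted at the server, and numbers $0<\mu_j\le9D$ for the clients, such that $\sum_j\mu_j\le C\Lambda$ and*
$$\sum_{j\in\gamma}4e^{-\mu_j/2}\le\frac12 \tag{10}$$
*for the set $\gamma$ of clients on any tree path from the server.*

*Proof.* Put $Y_{-1}=V$ and $s_{-1}=0$. For $k\ge0$ put $Y_k=X_k\cup\{1\}$ and $s_k=4r_k$. Every node is within distance $s_k$ of $Y_k$. We use only the indices $k\ge-1$ with $s_k<D$; for the others $Y_k=\{1\}$. The integers $\ell_k=\min(s_{k+1},D)$ are then distinct, and their sum is at most $3D$.

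Assign a walk to each client $y\in Y_k$. If $d(y,Y_{k+1})\le2s_k+1$, take a geodesic to $Y_{k+1}$. Otherwise follow such a geodesic for $2s_k+1$ steps, and then go to a nearest point of $Y_k$. The walk has length at most $3s_k+1$. In the second case it reduces the distance to $Y_{k+1}$ by at least $s_k+1$.

Let $G_k$ be the union of these walks. It has at most $(3s_k+1)(|Y_k|-1)$ edges. By concatenating walks, we see that each of its vertices is within $G_k$-distance $3\ell_k$ of $Y_{k+1}$.

The *level* of a client is the largest $k$ for which it lies in $G_k$. A client of level $k$ is not in $Y_{k+1}$. As its parent, choose a neighbour in $G_k$ that is closer to $Y_{k+1}$ in the distance of $G_k$. Levels do not decrease along a sequence of parents, and such a sequence contains at most $3\ell_k$ clients of level $k$. We obtain a spanning tree of depth at most $9D$.

For a client of level $k$, put $\mu_j=6\log(4\ell_k)\le9D$. The sum in (10) is at most $\frac3{16}\sum_k\ell_k^{-2}<\frac12$. The number of clients of level $k$ is at most the number of edges of $G_k$. So $\sum_j\mu_j\le C\Lambda$ by (4). ∎

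Let $n_j$ be the depth of $j$ in this tree. A *sweep* of intensity $\lambda$ is the following control. The link from the parent of $j$ to $j$ has intensity $\lambda$ during
$$\left[\frac{3n_j}\lambda,\ \frac{3n_j+\mu_j}\lambda\right],$$
and all intensities are zero otherwise. A sweep lasts at most $36D/\lambda$ and uses energy at most $C\Lambda$.

**Lemma 7.** *If the sweep is repeated with period $\tau\ge36D/\lambda$, then $R_j(t)\le3\sigma^2\tau$ for all $j$ and $t$.*

*Proof.* Measure time in units of $1/\lambda$, and fix the tree path to $j$. Call a sweep *successful* if the links of this path carry messages at increasing times.

Extend the flow on the $i$-th link from its starting time $3i$ to infinity. Put $t_0=0$, and let $t_i$ be the time of its first message after $\max(t_{i-1},3i)$. The delays $\zeta_i=t_i-3i$ obey Lindley's recursion
$$\zeta_i=(\zeta_{i-1}-3)_++\xi_i,$$
with independent standard exponential variables $\xi_i$. By induction,
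$$\mathsf Ee^{\zeta_i/2}\le2\left(1+e^{-3/2}\,\mathsf Ee^{\zeta_{i-1}/2}\right)\le4.$$
Thus $\mathsf P(\zeta_i>\mu)\le4e^{-\mu/2}$. By (10), with probability at least $1/2$ every $t_i$ lies in the original active interval of its link. The sweep is then successful.

Messages travel only down the tree. So a parent's age never exceeds its child's, and copying never increases an age. Hence $A_j(t)$ is at most the time since the start of the last completed successful sweep, or $t$ if there is none. Different sweeps are independent, so $\mathsf EA_j(t)\le\tau+2\tau$. ∎

## 7. Optimal cost. General controls

**Theorem 1.** *On every finite connected graph, the least total mass $M$ that makes all clients reliable is $\asymp\Lambda$. This order is attained by masses supported on a spanning tree.*

*Proof.* The lower bound follows from Lemma 4 and (4). For the upper bound, put the mass $\mu_j$ of Lemma 6 on the edge joining $j$ to its parent, and use (10). ∎

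**Theorem 2.** *For every finite connected graph, all $\alpha,\beta,\sigma,T>0$ and all $u_1\in(0,\infty]$, the problem (2)–(3) satisfies*
$$c\,\alpha\sigma^2T\min(T,\tau_*)\le\inf J\le C\,\alpha\sigma^2T\min(T,\tau_*). \tag{11}$$
*The upper bound holds for the following control:*

*2.1. $u=0$, if $T<\tau_*$;*

*2.2. sweeps of intensity $D/\tau_*$ with period $36\tau_*$, if $T\ge\tau_*$.*

*Proof.* The zero control costs $\alpha\sigma^2T^2/2$. Control 2.2 is admissible because $D/\tau_*\le u_1$, and it starts at most $2T/\tau_*$ sweeps. By Lemmas 6 and 7, its cost is at most
$$108\,\alpha\sigma^2T\tau_*+C\beta\Lambda T/\tau_*.$$
Since $\beta\Lambda\le\alpha\sigma^2\tau_*^2$, the upper bound follows.

For an arbitrary control, define $a>0$ by $\max_j\int_0^TR_j\,dt=\sigma^2aT$. If $a>T/16$, the lower bound is immediate. Otherwise Lemma 5(a) and (4) give
$$J\ge\alpha\sigma^2aT+\frac{c\beta\Lambda T}a\ge2T\sqrt{c\,\alpha\beta\sigma^2\Lambda}.$$
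Lemma 5(b), for a client at distance $D$, gives $J\ge\frac1{24}\alpha\sigma^2T\min(T,D/u_1)$. Averaging these two bounds proves (11). ∎

**Theorem 3.** *Suppose that, for an integer $K$, we have $|B(x,r)|\le K|B(y,r)|$ for all $x,y,r$. Then (11) also holds for the average functional $\bar J$, with $c$ depending only on $K$.*

*Proof.* The upper bound follows from $\bar J\le J$.

For an integer $s\ge0$, put $b(s)=\max_x|B(x,s)|$ and $s'=64K(2s+1)$. The balls of radius $s$ about the server and about the points of a maximal $2s$-separated set are disjoint. Hence $b(s)\le2KN/(\nu(2s)+1)$. Lemma 1(a) gives $\nu(2s)\ge8K\nu(s')$, so
$$b(s)\le\frac N{4\nu(s')}\qquad\text{whenever }s'<D. \tag{12}$$

Take the largest $s$ with $s'<D$. By (12), at least $3N/4$ clients are at distance at least $s+1\ge D/(192K)$ from the server. If no such $s$ exists, every client is at distance at least $D/(192K)$. Lemma 5(b) now gives the term $D/u_1$ of the lower bound.

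Next, let $\sigma^2aT$ be twice the average of $\int_0^TR_j\,dt$. The set $S$ of clients with $\int_0^TR_j\,dt\le\sigma^2aT$ has at least $N/2$ elements. A maximal $s$-separated subset $Z$ of $S$ satisfies $(|Z|+1)b(s)\ge N/2$. Thus $|Z|\ge\nu(s')$, by (12) if $s'<D$ and trivially otherwise.

With $s=4r_k$ we obtain sets $Z_k\subset S$ with $|Z_k|\ge\nu(576Kr_k)$. Lemmas 5(a) and 1(b) finish the proof as in Theorem 2. ∎

**Example.** Take an $n\times w$ grid with $n\ge2$ and $1\le w\le n$. For $r\le n/10$ we have $\nu(r)\asymp\frac n{r+1}\left(1+\frac w{r+1}\right)$, and for larger $r$ we have $\nu(r)\le C$. Hence
$$\Lambda\asymp n(w+\log n).$$
For large $T$ and $u_1$, a grid of width at least $\log n$ therefore has the same order of cost as a star with equally many clients. A chain costs more by a factor of order $\sqrt{\log N}$. Theorem 3 applies to these grids, and to all vertex-transitive graphs, with a universal $K$.

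**Remark.** Suppose the reference clock is also noisy, $x_1(t)=vt+\sigma W_1(t)$. Then Theorems 2 and 3 hold even if arbitrary message contents and estimators are allowed, including averaging and Kalman filtering. Indeed, let $A_j$ be the age under the rule that keeps the freshest value. Given the flows, the information of client $j$ at time $t$ is independent of the increments of $W_1$ after $t-A_j(t)$. Its error is therefore at least $\sigma^2\mathsf EA_j(t)$, while copying gives twice this amount.

## 8. Optimal cost. Constant controls and chains

Let $u_1=\infty$. Denote by $J_\infty$ the infimum of $\limsup_{T\to\infty}J/T$ over all controls on $[0,\infty)$. Denote by $J_{\rm const}$ the same infimum over constant controls, which are the analogue of the singular regime of [1]. Put $\omega=\sqrt{\alpha\beta\sigma^2}$. By Theorem 2, $J_\infty\asymp\omega\sqrt\Lambda$.

**Theorem 4.** *Let $u_1=\infty$. Every network with $N\ge2$ clients satisfies*
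$$J_{\rm const}\le C\sqrt{N/\log N}\;J_\infty.$$
*This order is attained by a chain with the server at one end. For such a chain, as $N\to\infty$,*
$$J_{\rm const}=2\omega N,\qquad J_\infty=(1+o(1))\,\omega\sqrt{2N\log N}.$$

*Proof.* **1.** For a constant control, let $\lambda_i$ be the total intensity from distance $i-1$ to distance $i$ from the server. A reading that reaches distance $D$ uses these $D$ independent flows in order. Tracing them backwards from time $t$ shows that its age is at least $\min(t,\xi_1+\dots+\xi_D)$, where $\xi_i$ is exponential with rate $\lambda_i$. So the long-run cost is at least $\sum_i(\alpha\sigma^2/\lambda_i+\beta\lambda_i)\ge2\omega D$.

Conversely, put the same intensity $\lambda$ on all downward links of a shortest-path tree. Backward tracing gives $R_j\le\sigma^2D/\lambda$, and the power is $N\lambda$. Optimizing $\lambda$, we get
$$2\omega D\le J_{\rm const}\le2\omega\sqrt{ND}.$$
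For a chain $D=N$, and the two bounds coincide. In general, (5) gives $ND/\Lambda\le\sqrt N$ if $D\le\sqrt N$, and $ND/\Lambda\le16N/\log N$ otherwise. This proves the first assertion.

**2.** On the chain, activate the links one after another, each with mass $\log N+\log\log N$, within an arbitrarily short time. Repeat this with period $\tau$. Each round succeeds with probability $p\ge1-1/\log N$. Up to the duration of a round, every time-averaged expected age is at most $\tau(1/p-1/2)$. Optimizing $\tau$ gives the upper bound for $J_\infty$.

**3.** Put $M_0=N(\log N-\log\log N)$. Suppose a control spends less than $M_0$ during $[t-s,t]$, where $s\le t$. By convexity, all $N$ edges carry a message in this interval with probability at most $\exp(-Ne^{-M_0/N})=1/N$. The times $t\in[s,T]$ at which it spends at least $M_0$ have measure at most $sU/M_0$. So the age $A$ of the last client satisfies
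$$\int_0^T\mathsf P(A(t)\ge s)\,dt\ge\Big(1-\frac1N\Big)\Big(T-s-\frac{sU}{M_0}\Big)_+.$$
Integrating in $s$, we obtain
$$J+\beta M_0\ge\Big(1-\frac1N\Big)\frac{\alpha\sigma^2T^2M_0}{2(M_0+U)}+\beta(M_0+U)\ge T\omega\sqrt{2(1-1/N)M_0}.$$
Divide by $T$ and let $T\to\infty$. ∎

## 9. Conclusions

For identical clocks and links, open-loop Poisson messages and the worst-client criterion, we found the order of the optimal cost on every connected network. The square-root law of the single-hop problem persists, with the number of clients replaced by $\Lambda$ and with an additional delay $D/u_1$. Constant intensities can be far from optimal. Redundant or changing routes, on the other hand, gain at most a constant factor over sweeps of one tree, which is built from greedily chosen separated sets and shortest paths.

Our universal constants are large, and we have not identified the exact optimal control. The average error is covered only under the growth assumption of Theorem 3. Unequal link costs, interference and acknowledgements lie outside the model.
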